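\documentclass[11pt, a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Homogeneous priors and inadmissibility\\ for a normal mean matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the singular value shrinkage prior for the mean of a matrix-variate normal distribution.
Matsuda, Komaki and Strawderman deduced from Brown's theory of admissibility that its generalized Bayes estimator is inadmissible under the Frobenius loss whenever the matrix has at least two columns.
We give a short proof of this theorem that does not use Brown's theory.
The prior is homogeneous, and this forces its posterior mean to satisfy a first-order differential identity.
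One integration by parts then shows that multiplying the estimator by an explicit James--Stein type factor strictly lowers the risk, at every mean matrix and for every sample size.
The argument also applies to double shrinkage priors.
\end{abstract}

\section{Introduction}
Let $M \in \mathbb{R}^{n \times p}$ be an unknown matrix, where $n-p-1>0$, and let $Y$ be the average of $N$ independent observations of $M$ with standard normal errors.
Thus $Y \sim {\rm N}_{n,p}(M,I_n,N^{-1}I_p)$, that is, the entries $Y_{ai} \sim {\rm N}(M_{ai},N^{-1})$ are independent.
An estimator $\hat{M}$ is evaluated by its Frobenius risk
\begin{align*}
	R(M,\hat{M}) = {\rm E}_M [ \| \hat{M}-M \|_{\rm F}^2 ].
\end{align*}

\cite{Efron72} improved on $Y$ by the estimator $Y(I_p-N^{-1}(n-p-1)(Y^{\top}Y)^{-1})$, which acts only on the singular values of $Y$.
Its Bayesian analogue is the posterior mean $\hat{M}_{\rm SVS}$ under the singular value shrinkage prior
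\begin{align}
	\pi_{\rm SVS}(M) = \det(M^{\top}M)^{-(n-p-1)/2} \label{SVS}
\end{align}
of \cite{MK15}, who proved that $\hat{M}_{\rm SVS}$ is minimax.
Nevertheless, $\hat{M}_{\rm SVS}$ is inadmissible for every $p \geq 2$, by Theorem~2.1 of \cite{MKS}.
Their proof bounds the marginal density from below and then applies an integral test of \cite{Brown71}.
The existence of a better estimator comes entirely from that test, which rests on Brown's link between admissibility, diffusions and boundary value problems.
The improvements constructed in the rest of their paper are established asymptotically as $N \to \infty$.
For spherically symmetric priors the test has a direct proof, which \cite{MS21} present and attribute to DasGupta and Strawderman, but $\pi_{\rm SVS}$ is not spherically symmetric when $p \geq 2$.

In this paper, we prove the theorem directly, by showing that
\begin{align}
	\hat{M}_c = \left( 1-\frac{c}{N \| Y \|_{\rm F}^2+2p(p+1)} \right) \hat{M}_{\rm SVS} \label{Mc}
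\end{align}
has strictly smaller risk than $\hat{M}_{\rm SVS}$ for all $M$ and $N$ when $0<c<2(p^2+p-2)$.
Apart from local integrability, the only property of $\pi_{\rm SVS}$ that enters is its behavior under $M \mapsto tM$.
We need neither superharmonicity nor any tail estimate of the marginal density.

The form of the factor in \eqref{Mc} goes back to \cite{Stein56}, and the comparison of risks by integration by parts is due to \cite{Stein81}.
The idea of improving a shrinkage estimator by a further scalar shrinkage is also known.
\cite{Efron76} applied it to their own estimator and found the constant $p^2+p-2$; see \cite{TK07} for extensions.
Closest to the present work are two results on generalized Bayes estimators for particular homogeneous priors.
\cite{BZ09} improved the estimator for the block-wise Stein prior by adding a James--Stein term, and \cite{TK08} improved the estimator for the uniform prior on a polyhedral convex cone by shrinkage.
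A computation related to Lemma~\ref{lem_identity} below, for uniform priors on convex sets, is due to \cite{Hartigan04}.
Our contribution is to observe that homogeneity alone suffices, provided that the factor multiplies the Bayes estimator itself.

Section~\ref{sec_inad} contains the whole proof of inadmissibility.
Section~\ref{sec_double} compares the resulting gain with that of the double shrinkage priors of \cite{MKS} and applies the same argument to those priors.

\section{Inadmissibility by homogeneity}\label{sec_inad}
We first work with a vector observation $Y \sim {\rm N}_d(\theta,I_d)$ and the risk $R(\theta,\delta)={\rm E}_{\theta}[\| \delta(Y)-\theta \|^2]$.
The following is integration by parts in each coordinate.

\begin{lemma}\citep{Stein81}\label{lem_stein}
	If $g:\mathbb{R}^d \to \mathbb{R}^d$ is continuously differentiable and every $g_i$ and $\partial g_i/\partial y_i$ is bounded, then ${\rm E}_{\theta}[g(Y)^{\top}(Y-\theta)] = {\rm E}_{\theta}[\dv g(Y)]$.
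\end{lemma}

We say that a prior density $\pi$ on $\mathbb{R}^d$ is \emph{homogeneous with index} $k>0$ if it is locally integrable, is not almost everywhere zero, and satisfies
\begin{align*}
	\pi(t\theta) = t^{k-d} \pi(\theta), \quad t>0.
\end{align*}
The ball $\{ \| \theta \| \leq r \}$ then has prior mass proportional to $r^k$.
Because this growth is polynomial, the Gaussian integrals below converge and may be differentiated under the integral sign.
In particular, the generalized Bayes estimator
\begin{align}
	\delta(y) = {\rm E}[\theta \mid y] = \frac{\int \theta \, e^{-\| y-\theta \|^2/2} \pi(\theta) {\rm d}\theta}{\int e^{-\| y-\theta \|^2/2} \pi(\theta) {\rm d}\theta} \label{bayes}
\end{align}
is well-defined and smooth.

\begin{lemma}\label{lem_identity}
	If $\pi$ is homogeneous with index $k$, then $\partial \delta_i/\partial y_i \geq 0$ for every $i$ and
	\begin{align}
		\dv \delta + \delta^{\top}(\delta-y) = k. \label{identity}
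	\end{align}
\end{lemma}
\begin{proof}
	Differentiating \eqref{bayes} gives the standard formula $\partial \delta_i/\partial y_i = {\rm Var}(\theta_i \mid y) \geq 0$.
	Hence ${\rm E}[\| \theta \|^2 \mid y] = \dv \delta + \| \delta \|^2$.
	By homogeneity and a change of variables,
	\begin{align*}
		\int e^{-\| y-t\theta \|^2/2} \pi(\theta) {\rm d}\theta = t^{-k} \int e^{-\| y-\theta \|^2/2} \pi(\theta) {\rm d}\theta.
	\end{align*}
	Differentiating at $t=1$ gives ${\rm E}[\| \theta \|^2 - \theta^{\top} y \mid y] = k$, which is \eqref{identity}.
\end{proof}

For the uniform prior we have $\delta(y)=y$, and \eqref{identity} reads $\dv y=d$.
This is the fact behind the usual James--Stein calculation, and we now repeat that calculation with $k$ in place of $d$.

\begin{proposition}\label{prop_dom}
	Let $\pi$ be homogeneous with index $k$, and put $s=s(y)=\| y \|^2+2k$.
	Then $\delta$ has finite risk and, for every $c>0$ and every $\theta$,
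	\begin{align}
		R \left( \theta, (1-c/s) \delta \right) - R(\theta,\delta) \leq c(c-2k+4) \, {\rm E}_{\theta} [ 1/s(Y) ]. \label{risk_diff}
	\end{align}
	In particular, $\delta$ is inadmissible if $k>2$.
\end{proposition}
\begin{proof}
	Doubling \eqref{identity} and adding $\| y \|^2$, we get
	\begin{align*}
		2 \dv \delta + \| \delta \|^2 + \| \delta-y \|^2 = s.
	\end{align*}
	All terms on the left are nonnegative.
	Thus $0 \leq \partial \delta_i/\partial y_i \leq s/2$ and $\| \delta \|^2 \leq s$.
	The latter shows that $\delta$ has finite risk and that $\| y \| \| \delta \| \leq s$.

	Let $g=\delta/s$. Then
	\begin{align*}
		\| g \|^2 \leq \frac{1}{s}, \qquad \frac{\partial g_i}{\partial y_i} = \frac{1}{s} \frac{\partial \delta_i}{\partial y_i} - \frac{2 y_i \delta_i}{s^2},
	\end{align*}
	and both are bounded because $s \geq 2k$.
	By Lemma~\ref{lem_stein} and \eqref{identity},
	\begin{align*}
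		{\rm E}_{\theta} [ g^{\top}(\delta-\theta) ] = {\rm E}_{\theta} [ g^{\top}(\delta-Y) + \dv g ] = {\rm E}_{\theta} \left[ \frac{k}{s} - \frac{2 Y^{\top} \delta}{s^2} \right] \geq (k-2) \, {\rm E}_{\theta} [1/s].
	\end{align*}
	The left-hand side of \eqref{risk_diff} equals $c^2 {\rm E}_{\theta}[\| g \|^2] - 2c \, {\rm E}_{\theta}[g^{\top}(\delta-\theta)]$, so \eqref{risk_diff} follows.
	Its right-hand side is negative for $0<c<2(k-2)$.
\end{proof}

It remains to find the index of $\pi_{\rm SVS}$.

\begin{theorem}\label{th_inad}
	Let $p \geq 2$, $n-p-1>0$ and $0<c<2(p^2+p-2)$.
	Then $\hat{M}_c$ in \eqref{Mc} satisfies $R(M,\hat{M}_c)<R(M,\hat{M}_{\rm SVS})$ for every $M$ and every $N$.
	Hence $\hat{M}_{\rm SVS}$ is inadmissible under the Frobenius loss.
\end{theorem}
\begin{proof}
	We first recall why $\pi_{\rm SVS}$ is locally integrable.
	For $Z \sim {\rm N}_{n,p}(O,I_n,I_p)$, the determinant $\det(Z^{\top}Z)$ is the product of the squared distances from each column to the span of the preceding ones.
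	These are independent chi-square variables with $n,n-1,\dots,n-p+1$ degrees of freedom.
	Each of these numbers exceeds $n-p-1$, so ${\rm E}[\pi_{\rm SVS}(Z)]<\infty$.

	From \eqref{SVS}, $\pi_{\rm SVS}(tM)=t^{-p(n-p-1)} \pi_{\rm SVS}(M)$.
	Identifying $\mathbb{R}^{n \times p}$ with $\mathbb{R}^{np}$, we see that $\pi_{\rm SVS}$ is homogeneous with index
	\begin{align*}
		k = np-p(n-p-1) = p(p+1) > 2.
	\end{align*}
	For $N=1$, the claim is now Proposition~\ref{prop_dom}.
	For general $N$, homogeneity gives $\hat{M}_{\rm SVS}=N^{-1/2} \delta(\sqrt{N} Y)$, and we apply the proposition to the observation $\sqrt{N} Y$ with mean $\sqrt{N} M$.
\end{proof}

\section{Consequences for double shrinkage priors}\label{sec_double}
\cite{MKS} proposed the priors
\begin{align*}
	\pi_{\rm MSVS1}(M) = \pi_{\rm SVS}(M) \| M \|_{\rm F}^{-\gamma}, \qquad
	\pi_{\rm MSVS2}(M) = \pi_{\rm SVS}(M) \prod_{i=1}^p \| M_{\cdot i} \|^{-\gamma_i},
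\end{align*}
where $M_{\cdot i}$ is the $i$-th column of $M$.
To compare $\hat{M}_c$ with the first of these, we apply Jensen's inequality to \eqref{risk_diff}.
Under the assumptions of Theorem~\ref{th_inad}, this gives
\begin{align}
	N^2 \left( R(M,\hat{M}_c) - R(M,\hat{M}_{\rm SVS}) \right) \leq \frac{c(c-2p^2-2p+4)}{\| M \|_{\rm F}^2 + p(n+2p+2)/N}. \label{gain}
\end{align}
For $M \neq O$, the right-hand side tends to $c(c-2p^2-2p+4)/\| M \|_{\rm F}^2$ as $N \to \infty$.
This is the expression that Theorem~3.1 of \cite{MKS} gives for $\pi_{\rm MSVS1}$ with $\gamma=c$.
Their asymptotic theorems concern different estimators, and we neither use nor reprove them.
The bound \eqref{gain} is smallest at $c=p^2+p-2$, the constant of \cite{Efron76}.

Both double shrinkage priors are themselves homogeneous, so Proposition~\ref{prop_dom} applies to them as well.

\begin{theorem}\label{th_double}
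	The generalized Bayes estimator is inadmissible under the Frobenius loss for
	\begin{itemize}
		\item[(i)] $\pi_{\rm MSVS1}$, if $0 \leq \gamma<p^2+p-2$;
		\item[(ii)] $\pi_{\rm MSVS2}$, if $0 \leq \gamma_i \leq p$ for every $i$ and $\sum_{i=1}^p \gamma_i<p^2+p-2$.
	\end{itemize}
\end{theorem}
\begin{proof}
	The two priors scale with the indices $p^2+p-\gamma$ and $p^2+p-\sum_i \gamma_i$, which exceed $2$.
	By Proposition~\ref{prop_dom} and the rescaling by $\sqrt{N}$ used above, only local integrability has to be checked.

	In case (i), the $\pi_{\rm SVS}$-mass of $\{ \| M \|_{\rm F} \leq r \}$ is proportional to $r^{p^2+p}$.
	Its $\pi_{\rm MSVS1}$-mass is therefore proportional to $\int_0^r u^{p^2+p-\gamma-1} {\rm d}u$, which is finite.

	In case (ii), let $Z \sim {\rm N}_{n,p}(O,I_n,I_p)$, and let $U$ be obtained from $Z$ by normalizing each column.
	Then
	\begin{align*}
		\pi_{\rm MSVS2}(Z) = \pi_{\rm SVS}(U) \prod_{i=1}^p \| Z_{\cdot i} \|^{-(n-p-1+\gamma_i)},
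	\end{align*}
	and the $p+1$ factors are independent.
	Taking every $\gamma_i=0$ and using ${\rm E}[\pi_{\rm SVS}(Z)]<\infty$, we see that the first factor has finite mean.
	So do the others, because $n-p-1+\gamma_i<n$.
	Hence ${\rm E}[\pi_{\rm MSVS2}(Z)]<\infty$.
\end{proof}

\cite{MKS} raised the question of admissibility for both families.
Their recommended choice $\gamma_1=\dots=\gamma_p=p-1$ for $\pi_{\rm MSVS2}$ has index $2p$.
For $p \geq 2$ its estimator is thus inadmissible, and it is improved by the factor $1-(2p-2)/(N \| Y \|_{\rm F}^2+4p)$.
Their recommended choice $\gamma=p^2+p-2$ for $\pi_{\rm MSVS1}$ has index exactly $2$, and Proposition~\ref{prop_dom} does not decide that case.

\end{document}
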